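# The Randomness Complexity of Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized first-order methods find $(\delta,\epsilon)$-Goldstein stationary points of $L$-Lipschitz functions on $\mathbb R^d$ with a number of queries independent of $d$. Deterministic methods need exponentially many. We determine what lies between these extremes. At fixed accuracy, for query budgets $T$ ranging from polynomial to subexponential in $d$, the number of random bits that is necessary and sufficient is
$$(1+o(1))\cdot\frac{L^2-2\epsilon^2}{L^2-\epsilon^2}\cdot\frac d2\log_2\frac d{\ln T}.$$
Thus any constant number of random bits per coordinate leaves the problem exponentially hard, and polynomial complexity begins at $\Theta(d\log d)$ bits. The same lower bound holds for the number of bits that represent an iterate, however much randomness is available.

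We also prove that no finite number of coin tosses gives a dimension-free rate. For a coin-tossing algorithm, derivatives of every order are essentially no more useful than function values, and $\Omega(d)$ queries are necessary. Linear dependence on $d$ is already attainable with $O(d\log d)$ random bits.

## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be Lipschitz, with no smoothness or convexity assumed. The standard tractable goal for such a function is a $(\delta,\epsilon)$-stationary point in the sense of Goldstein (1977): a point such that some convex combination of gradients within distance $\delta$ has norm at most $\epsilon$. Zhang et al. (2020), Davis et al. (2022), Tian et al. (2022) and Cutkosky et al. (2023) gave randomized methods that reach this goal with $\widetilde O(\delta^{-1}\epsilon^{-3})$ queries in every dimension.

Jordan et al. (2023) asked what randomization contributes to these guarantees. They, and independently Tian and So (2024), proved that deterministic methods need $\Omega(d)$ queries. Kornowski (2026a) and Ding and Yuan (2026) recently raised this bound to $2^{\Omega(d)}$, which is the correct order at fixed small accuracy.

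These results compare algorithms that have no randomness with algorithms that sample exactly from continuous distributions. They say little about the intermediate cases. Enumerating seeds shows that an efficient algorithm needs $\Omega(d)$ random bits. That argument cannot go further, because $2^{O(d)}$ deterministic queries suffice. We therefore ask:

> *How does the complexity of nonsmooth nonconvex optimization depend on the amount of randomness available?*

### 1.1 Our Contributions

Let $r^*(d,T)$ be the least number of random bits with which a first-order algorithm, making $T$ queries, finds a $(\delta,\epsilon)$-stationary point with probability $2/3$. The guarantee must hold for every $L$-Lipschitz $f$ with $f(0)-\inf f\le\Delta$.

**Theorem 1.1.** *Fix $L,\Delta>0$, $0<\delta<\Delta/L$ and $0<\epsilon<L/\sqrt2$. There is an absolute constant $C_0$ such that, as $d\to\infty$ with $d^{C_0}\le T\le e^{o(d)}$,*
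$$r^*(d,T)=(\alpha+o(1))\,\frac d2\log_2\frac d{\ln T},\qquad \alpha:=\frac{L^2-2\epsilon^2}{L^2-\epsilon^2}.$$

For small $\epsilon/L$, each additional random bit per coordinate divides the exponent of the query complexity by roughly four. Our results are as follows.

1. **Coins do not give dimension-free rates (Theorem 3.1, Corollary 3.2).** An algorithm that tosses finitely many coins can be simulated with function values alone. It therefore needs $\Omega(d)$ queries, even with no bound on the number of tosses.
2. **A lower bound on randomness and precision (Theorem 3.3).** The lower bound in Theorem 1.1 holds for every local oracle. It also holds for the bit length of the iterates, in any number format and with unlimited randomness.
3. **A matching algorithm (Theorem 4.1).** We attain the lower bound, including its leading constant, throughout the stated range of $T$.
4. **Linear query complexity from few bits (Theorem 4.2).** At fixed accuracy, $\frac d2\log_2d+O(d)$ bits and $O(d)$ function values suffice.

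At fixed small accuracy this gives the following picture.

| Randomness | Queries | Source |
|---|---|---|
| None | $2^{\Theta(d)}$ | earlier work |
| $O(d)$ bits | $2^{\Theta(d)}$ | Theorem 3.3 |
| $\frac d2\log_2 d+O(d)$ bits, or any larger finite number | $\Theta(d)$ | Corollary 3.2, Theorem 4.2 |
| Continuous samples | $\Theta(1)$ | earlier work |

**Related work.** The closest work is Kornowski (2026a). We use his support-function construction, which extends constant data from a set with no two points aligned in a given direction. His union bound finds such a direction when the set has $2^{O(d)}$ points. Our sets have $d^{\Theta(d)}$ points and may have aligned pairs in every direction. The main new ingredient is an entropy inequality showing that deleting a tiny fraction of the points removes all such pairs in some direction. Appendix A credits the other tools we use.

## 2 Preliminaries and Technical Background

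**Notation.** Norms are Euclidean, $B_t(x)$ is the closed ball of radius $t$ around $x$, and $\log$ has base two. The letters $c,C,C_1$ denote absolute constants. For $\eta\le R$, a ball of radius $R$ in $\mathbb R^m$ contains an $\eta$-net of at most $(3R/\eta)^m$ points that includes its center. We write $h_\sigma(x)=\mathbb E\,h(x+\sigma z)$, where $z$ is standard Gaussian. Set
$$\lambda_*=\frac{\epsilon}{\sqrt{L^2-\epsilon^2}},\qquad\text{so that}\qquad \alpha=1-\lambda_*^2,\qquad \frac{L\lambda_*}{\sqrt{1+\lambda_*^2}}=\epsilon .$$

**Nonsmooth analysis.** The Clarke subdifferential $\partial f(x)$ is the convex hull of limits of gradients at points tending to $x$. Any null set may be excluded when taking these limits (Clarke, 1990, Theorem 2.5.1). Put
$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in B_\delta(x)}\partial f(y).$$
This set is compact and convex. A point $x$ is *$(\delta,\epsilon)$-stationary* if $\partial_\delta f(x)$ contains a vector of norm at most $\epsilon$.

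**Algorithms and complexity.** An oracle is *local* if it gives the same answer at $x$ for any two functions that agree near $x$. Examples are the zeroth-order oracle $f(x)$ and the first-order oracle $(f(x),\partial f(x))$. Our algorithms use at most one subgradient per point, selected by any fixed rule.

An algorithm draws a seed and then proceeds deterministically, with arbitrary measurable computation on real numbers. It makes at most $T\ge1$ queries and outputs a point. It *solves the $(\delta,\epsilon)$-problem* if, for each $L$-Lipschitz $f$ with $f(0)-\inf f\le\Delta$, the output is $(\delta,\epsilon)$-stationary with probability at least $2/3$. We assume $d\ge3$ and consider three restrictions.

- The algorithm *uses $r$ random bits* if its seed takes at most $2^r$ values.
- It *has $r$-bit iterates* if its queries and output lie in a set of at most $2^r$ points fixed in advance. Its seed is unrestricted.
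- It is *discrete* if, for every fixed rule assigning answers to points, some countable set almost surely contains all its queries.

Each of the first two conditions implies the third. An algorithm is also discrete if it almost surely tosses finitely many coins before each query, or if it queries only rational points.

## 3 Lower bounds for limited randomness

### 3.1 Discrete algorithms cannot exploit derivatives

**Theorem 3.1.** *Let $\epsilon<L$ and $\lambda>\lambda_*$. Suppose a discrete algorithm with a local oracle solves the $(\delta,\epsilon)$-problem in dimension $d$ with $T$ queries. Then a zeroth-order algorithm solves the $(\delta,\lambda L)$-problem in dimension $d-1$ with $T$ queries. It uses the same seed, and it has $r$-bit iterates if the original algorithm does.*

For small $\epsilon/L$, the accuracy $\lambda_*L$ is essentially $\epsilon$. Lower bounds for exact function values therefore transfer to all discrete algorithms.

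**Corollary 3.2.** *If $\epsilon\le L/2$ and $\delta\le\Delta/(2L)$, every discrete algorithm with a local oracle needs at least $(d-4)/3$ queries to solve the $(\delta,\epsilon)$-problem.*

The proofs are in Section 5.1. We add a dummy coordinate and always report a gradient pointing along it. With probability close to one, the algorithm stays in a finite set. We modify the function near that set so that the reports become true. The reported gradient is orthogonal to all the original ones, so this has little effect on stationarity.

### 3.2 Random bits versus queries

**Theorem 3.3.** *Let $\delta<\Delta/L$ and $\epsilon<L/\sqrt2$. Suppose an algorithm with a local oracle solves the $(\delta,\epsilon)$-problem with $T$ queries, and either uses $r$ random bits or has $r$-bit iterates. Then*
$$r\ \ge\ \frac{\alpha d}{2}\log\frac{d}{\ln(dT)}-Cd .$$
*Equivalently, $\ln(dT)\ge d\cdot4^{-(r/d+C)/\alpha}$.*

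The proof rests on a statement about finite point sets. Fix $a\in(0,1]$ and a finite set $X\subset\mathbb R^n$. For a unit vector $w$, a *$w$-pair* is an ordered pair of distinct points $x,y\in X$ with
$$\langle y-x,w\rangle\ge a\|y-x\|.$$
A *$w$-cover* is a subset of $X$ that contains an endpoint of every $w$-pair.

**Proposition 3.4.** *Let $\mu$ be a probability measure on $X$ and let $\beta\in(0,1]$. If every $w$-cover has measure at least $\beta$, for every unit vector $w$, then*
$$\ln|X|\ \ge\ \frac{a^2n}{2}\ln\frac{n}{\ln(2n/\beta)}-Cn .$$

We sketch the argument here and give it in Sections 5.2 and 5.3. Answer every value query with zero, and let $X$ consist of all points the algorithm might then visit. If some $w$-cover is small, a function that increases along $w$ can vanish on the rest of $X$, and the algorithm fails.

Otherwise, for a random $w$, we can draw a $w$-pair such that neither endpoint alone reveals much about $w$. Rescale the pair to length one. We show that denoising an endpoint from Gaussian noise is nearly useless at every noise level between $n^{-1/2}$ and $(\ln(nT))^{-1/2}$. Each doubling of the noise level in this range accounts for about $a^2n$ bits of entropy.

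## 4 Algorithms with few random bits

**Theorem 4.1.** *Let $\epsilon<L/\sqrt2$, $\gamma\in(0,1)$ and $1\le k\le d$. Put $\Gamma=2+\frac{L}{\gamma\epsilon}+\frac{\Delta}{L\delta}$. There is a first-order algorithm that solves the $(\delta,\epsilon)$-problem with $e^k(d\Gamma)^{O(1)}$ queries and*
$$\frac{(\alpha+\gamma)d}{2}\log\frac dk+O(d\log\Gamma)$$
*random bits.*

The algorithm is described in Section 5.4. With about $e^k$ samples, one can evaluate a Gaussian smoothing throughout a ball of radius $\sqrt k$ standard deviations. Descent is then possible even after the function is quantized at resolution of order $\sqrt{k/d}$. There are few enough quantized functions that one short list of random tapes serves them all. The factor $\alpha$ arises because it suffices to search in subspaces of dimension about $\alpha d$ that contain the current gradient.

*Proof of Theorem 1.1.* Since $\log(d/\ln T)\to\infty$, terms of order $d$ are negligible. Theorem 3.3 gives the lower bound, because $\ln(dT)\le2\ln T$. For the upper bound, fix $\gamma$ and apply Theorem 4.1 with $k=\frac12\ln T$. If $C_0$ is large enough, the algorithm makes at most $T$ queries for all large $d$. Finally let $\gamma\to0$. ∎

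If we give up the factor $\alpha$, we obtain the zeroth-order rate of Kornowski and Shamir (2024) from few bits. By Corollary 3.2, further coins cannot improve its dependence on $d$.

**Theorem 4.2.** *Let $\epsilon\le L$ and $\delta\epsilon\le\Delta$, and put $\Gamma_0=2+\frac L\epsilon+\frac\Delta{L\delta}$. There is a zeroth-order algorithm that solves the $(\delta,\epsilon)$-problem with $O(d\Delta L^2/(\delta\epsilon^3))$ queries and $\frac d2\log d+O(d\log\Gamma_0)$ random bits.*

## 5 Proofs

### 5.1 Proof of Theorem 3.1 and Corollary 3.2

Let $n=d-1$, and write points of $\mathbb R^d$ as $y=(x,s)$ with $x\in\mathbb R^n$.

**Lemma 5.1.** *Let $h:\mathbb R^n\to\mathbb R$ be $\ell$-Lipschitz, let $Y\subset\mathbb R^d$ be finite, and let $\eta>0$. For $y_0=(x_0,s_0)$ define $A_{y_0}(x,s)=h(x_0)+\ell(s-s_0)$. There is an $(\ell+\eta)$-Lipschitz function $F$ that equals $A_{y_0}$ near each $y_0\in Y$ and satisfies, at every point, $|F(x,s)-h(x)|\le\eta$ and*
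$$\partial_\delta F(x,s)\subset\operatorname{conv}\big((\partial_\delta h(x)\times\{0\})\cup\{\ell e_d\}\big)+B_\eta(0).\tag{1}$$

*Proof.* Choose $\rho\le\eta/(2\ell)$ so that the balls $B_\rho(y_0)$, $y_0\in Y$, are disjoint. On $[0,\rho]$ define
$$\chi(t)=\min\Big\{1,\frac{\eta}{2\ell}\ln\frac\rho t\Big\},\qquad\chi(0)=1.$$
Outside the balls put $F(y)=h(x)$. In $B_\rho(y_0)$ put
$$F(y)=h(x)+\chi(\|y-y_0\|)\,\big(A_{y_0}(y)-h(x)\big).$$
This function is locally Lipschitz and equals $A_{y_0}$ near $y_0$.

We have $|A_{y_0}(y)-h(x)|\le2\ell\|y-y_0\|$ and $|\chi'(t)|\le\eta/(2\ell t)$. Hence $|F-h|\le\eta$. Moreover, almost everywhere $\nabla F$ is within $\eta$ of $(1-\chi)(\nabla h,0)+\chi\ell e_d$, where $\chi=0$ outside the balls. This gives the Lipschitz bound. Taking limits and convex hulls gives (1). ∎

*Proof of Theorem 3.1.* Since $\lambda>\lambda_*$, we can choose $\ell<L$ and $\eta>0$ with
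$$\ell+\eta\le L,\qquad \frac{\ell\Delta}{L}+2\eta\le\Delta,\qquad\frac{\ell\lambda}{\sqrt{1+\lambda^2}}-\eta>\epsilon.$$
Given an admissible $f$ on $\mathbb R^n$, let $h=(\ell/L)f$. Simulate the given algorithm. Answer each query $y_0$ with the oracle's answer for $A_{y_0}$ at $y_0$, which costs one value of $f$. When the algorithm outputs $(x,s)$, output $x$.

Fix $f$ and $p>0$. By discreteness, some finite set $Y$ contains all the simulated queries with probability at least $1-p$. Take $F$ from Lemma 5.1. It is $L$-Lipschitz with initial gap at most $\Delta$. Whenever the queries stay in $Y$, the simulation coincides with the run on $F$. So its output is $(\delta,\epsilon)$-stationary for $F$ with probability at least $2/3-p$.

Suppose $x$ is not $(\delta,\lambda L)$-stationary for $f$. Then all vectors in $\partial_\delta h(x)$ have norm at least $\lambda\ell$. By (1), all vectors in $\partial_\delta F(x,s)$ have norm at least
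$$\min_{0\le t\le1}\ell\sqrt{(1-t)^2\lambda^2+t^2}-\eta=\frac{\ell\lambda}{\sqrt{1+\lambda^2}}-\eta>\epsilon .$$
The simulation therefore succeeds on $f$ with probability at least $2/3-p$. It does not depend on $p$, so we may let $p\to0$. ∎

*Proof of Corollary 3.2.* We may assume $T+1\le n$. Apply Theorem 3.1 with $\lambda=3/5$. Run the resulting algorithm on $f(x)=L\|x-Rw\|$, where $R=\Delta/L$ and $w$ is a uniformly random unit vector.

If $\|x-Rw\|>5\delta/4$, every gradient in $B_\delta(x)$ has inner product greater than $3L/5$ with the unit vector along $x-Rw$. A successful output therefore satisfies $\|x-Rw\|\le5R/8$. If $P$ is the projection onto the span of the queries and the output, success implies $\|Pw\|^2>1/2$.

Fix the seed. A query $x$ reveals only $\langle x,w\rangle$. Orthonormalize the queries and the output in order, inserting a new direction whenever there is a linear dependence. Each resulting vector is determined by the inner products of $w$ with the preceding ones. By rotation invariance, these $T+1$ inner products are distributed as the first $T+1$ coordinates of $w$. Thus $\mathbb E\|Pw\|^2\le(T+1)/n$, and Markov's inequality gives $2/3\le2(T+1)/n$. ∎

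### 5.2 Proof of Proposition 3.4

Let $\mathcal U$ be the uniform measure on the unit sphere of $\mathbb R^n$. We use the standard bound
$$\mathbb E_{w\sim\mathcal U}\,e^{\langle w,v\rangle}\le e^{\|v\|^2/(2n)}.\tag{2}$$
It implies that a cap $\{w:\langle w,v\rangle\ge t\|v\|\}$, with $v\ne0$ and $t\ge0$, has measure at most $e^{-nt^2/2}$.

For a random unit vector $w$ and a jointly distributed variable $\xi$, define
$$\mathsf D(\xi)=\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(w\mid\xi)\,\|\,\mathcal U\big).$$
Information is measured in nats. The chain rule reads $\mathsf D(\xi,\zeta)=\mathsf D(\xi)+I(w;\zeta\mid\xi)$.

For a vector $v=v(\xi)$ and $t>0$, the Donsker–Varadhan inequality and (2) give $t\,\mathbb E\langle w,v\rangle\le\mathsf D(\xi)+t^2\,\mathbb E\|v\|^2/(2n)$. Optimizing over $t$ yields
$$\mathbb E\langle w,v(\xi)\rangle\le\sqrt{2\mathsf D(\xi)/n}\;\sqrt{\mathbb E\|v(\xi)\|^2}.\tag{3}$$

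Put $b=\ln(2n/\beta)$, and let $c$ be a sufficiently small constant. We may assume
$$|X|\le n^n\qquad\text{and}\qquad b\le c\,a^2n.\tag{4}$$
Otherwise the proposition holds for large $C$, since $a^2\ln(1/(ca^2))$ is bounded. In particular, $a^2\ge1/n$.

**Step 1: a random pair whose endpoints reveal little.** For each $w$, give the $w$-pairs nonnegative weights so that the total weight incident to each $\xi\in X$ is at most $\mu(\xi)$. Choose weights with the largest possible sum. The choice can depend only on the set of $w$-pairs, so it is measurable in $w$.

The points whose constraints are tight form a $w$-cover, since otherwise some weight could be increased. The sum of the weights is therefore at least $\beta/2$. Draw $w\sim\mathcal U$, and then draw a $w$-pair $(x,y)$ with probability proportional to its weight. Both $(w,x)$ and $(w,y)$ have density at most $2/\beta$ with respect to $\mathcal U\times\mu$.

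**Step 2: fixing the length of the pair.** The distances in $X$ may span arbitrarily many scales, so we must control what the length reveals about $w$. Write $N(\xi,t)=|X\cap B_t(\xi)|$. Call $t>0$ *quiet at $\xi$* if
$$N(\xi,3t)<2N(\xi,at/4).$$
We claim that $t=\|y-x\|$ is quiet at $x$ with probability at most $1/4$.

For $0\le i\le\lceil\log|X|\rceil$, let $S_i(y)$ consist of the $\min\{2^i,|X|\}$ points of $X$ nearest to $y$, with ties broken by a fixed rule. Suppose $t$ is quiet at $x$, and let $A=X\cap B_{at/4}(x)$. Since
$$A\subset B_{2t}(y)\subset B_{3t}(x),$$
we have $|A|>N(y,2t)/2$. For $i=\lceil\log N(y,2t)\rceil$, the set $A$ is thus contained in $S_i(y)$ and makes up at least a quarter of it. Every $\xi\in A$ satisfies
$$\xi\ne y,\qquad\langle y-\xi,w\rangle\ge\tfrac a2\|y-\xi\|,\tag{5}$$
because $\langle y-\xi,w\rangle\ge3at/4$ and $\|y-\xi\|\le5t/4$.

The event that a quarter of some $S_i(y)$ satisfies (5) depends only on $(w,y)$. By the density bound, the cap bound and Markov's inequality, its probability is at most
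$$\frac2\beta\cdot4\,(2+\log|X|)\,e^{-a^2n/8}\le e^{O(b)-a^2n/8}\le\frac14,$$
using (4). This proves the claim. The same argument applies with $x,y$ exchanged and $w$ negated.

Condition on $t$ being quiet at neither endpoint. This event has probability at least $1/2$. The two densities are now at most $4/\beta$, so $\mathsf D(x),\mathsf D(y)\le\ln(4/\beta)$.

For each $\xi\in X$, the function $\lfloor\log N(\xi,\cdot)\rfloor$ has at most $\log|X|$ jumps. If $t$ is not quiet at $\xi$, one of them lies in $(at/4,3t]$. Hence, given either endpoint, $J=\lceil n\ln t\rceil$ takes at most
$$\log|X|\cdot\big(n\ln(12/a)+2\big)=n^{O(1)}$$
values. By the chain rule,
$$\mathsf D(x,J)+\mathsf D(y,J)\le b':=C_1b.$$
By (4), we may assume $1\le b'\le n$.

The left side is an average over the values of $J$. Condition on a value that does at least as well as the average, and rescale $X$. We obtain a joint law for $(w,x,y)$ with
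$$\|y-x\|\le1,\qquad\langle w,y-x\rangle\ge ae^{-1/n}\ge a-\tfrac1n,\qquad\mathsf D(x),\mathsf D(y)\le b'.\tag{6}$$

**Step 3: an endpoint cannot be denoised.** For $s>0$ let $u=y+sz$, where $z$ is an independent standard Gaussian vector. Define
$$\hat y=\mathbb E[y\mid u],\qquad q(s)^2=\mathbb E\|y-\hat y\|^2.$$
Since the noise is independent, $\mathsf D(y,u)=\mathsf D(y)\le b'$. Also,
$$I(w;u\mid x)\le I(w,y;u\mid x)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(y,s^2I)\,\|\,\mathcal N(x,s^2I)\big)\le\frac1{2s^2}.$$
Thus $\mathsf D(x,u)\le b'+1/(2s^2)$.

Split $y-x=(y-\hat y)+(\hat y-x)$. The first term is a function of $(y,u)$. The second is a function of $(x,u)$, with root mean square norm at most $q(s)+1$. Applying (3) to each term and using (6),
$$a-\frac1n\le q(s)\sqrt{\frac{2b'}n}+(q(s)+1)\sqrt{\frac{2b'+s^{-2}}n}\le\frac{q(s)+1}{s\sqrt n}\big(1+3s\sqrt{b'}\big).$$
Consequently,
$$\frac{q(s)}{s\sqrt n}\ge a-\theta(s),\qquad\theta(s):=\frac1n+3s\sqrt{b'}+\frac1{s\sqrt n}.$$
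Since $v^2\ge2av-a^2$ for all real $v$, and $a\le1$, this gives
$$q(s)^2\ge ns^2\big(a^2-2\theta(s)\big).\tag{7}$$

**Step 4: adding up the scales.** The I-MMSE identity of Guo, Shamai and Verdú (2005) states that, for every random vector $y$ with finite second moment,
$$I(y;y+s_0z)=\int_{s_0}^\infty\frac{q(s)^2}{s^3}\,ds.$$
The left side is at most $\ln|X|$. Take $s_0=n^{-1/2}$ and apply (7):
$$\ln|X|\ge n\int_{1/\sqrt n}^{1/\sqrt{b'}}\big(a^2-2\theta(s)\big)\frac{ds}s\ge\frac{a^2n}2\ln\frac n{b'}-9n.$$
Here the three terms of $2\theta$ contribute at most $1$, $6$ and $2$ to the integral. Since $b'=C_1b$, the proposition follows. ∎

### 5.3 Proof of Theorem 3.3

The claim is vacuous for $T\ge e^d$, so assume $T<e^d$. Choose $\lambda_*<\lambda<\lambda'<1$, and put $a=\sqrt{1-\lambda'^2}$ and $n=d-1$. Theorem 3.1 gives a zeroth-order algorithm for the $(\delta,\lambda L)$-problem on $\mathbb R^n$.

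Answer all its queries with zero. For each seed, list the origin, the queries and the output, repeating the origin if needed to reach $T+2$ entries. Let $X$ be the union of these lists. Under either hypothesis of the theorem, $|X|\le2^r(T+2)$. Let $\mu$ be the law of a uniformly chosen entry in the list of a random seed.

We show that every $w$-cover $V$ has
$$\mu(V)\ge\beta:=\frac2{3(T+2)}.$$
This is immediate if $0\in V$. Otherwise let $Z=X\setminus V$, which contains the origin and has no $w$-pair. Following Kornowski (2026a), define
$$\mathcal K=\{g:\|g\|\le L,\ \langle g,w\rangle\ge\lambda'L\},\qquad F(x)=\min_{\zeta\in Z}\ \max_{g\in\mathcal K}\ \langle g,x-\zeta\rangle,$$
and put $f=\max\{F,-\Delta\}$. The function $F$ is $L$-Lipschitz, and $\partial F\subset\mathcal K$ everywhere.

We check that $F$ vanishes on $Z$. Let $v$ be a difference of distinct points of $Z$, and write $v=v_1w+v_\perp$ with $v_\perp\perp w$. It suffices to find $g\in\mathcal K$ with $\langle g,v\rangle\ge0$. If $v_1\ge0$, take $g=Lw$. Otherwise the absence of $w$-pairs gives $|v_1|<a\|v\|$, and so $\|v_\perp\|>\lambda'\|v\|$. Then $g=L(\lambda'w+a\,v_\perp/\|v_\perp\|)$ works.

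Thus $f$ vanishes on $Z$, and $f(0)-\inf f\le\Delta$. Since $L\delta<\Delta$, we have $f=F$ near $B_\delta(\zeta)$ for each $\zeta\in Z$. Therefore $\partial_\delta f(\zeta)\subset\mathcal K$, and no point of $Z$ is $(\delta,\lambda L)$-stationary.

A seed whose list avoids $V$ produces that same list when run on $f$, and so it fails. Hence a random list meets $V$ with probability at least $2/3$, which gives $\mu(V)\ge\beta$.

Proposition 3.4 now yields
$$r\ln2+\ln(T+2)\ge\frac{a^2(d-1)}2\ln\frac{d-1}{\ln(3(d-1)(T+2))}-Cd.$$
Let $\lambda'\downarrow\lambda_*$, so that $a^2\to\alpha$. Since $\ln(T+2)=O(d)$, the theorem follows after enlarging $C$. ∎

### 5.4 Proof of Theorem 4.1

Rescale so that $L=1$.

**Quantization.** Let $h$ be $1$-Lipschitz on $B_R(0)\subset\mathbb R^m$, with $h(0)=0$. Extend it to $\mathbb R^m$ by composing with the projection onto this ball. Fix $\eta\le R/2$ and an $\eta$-net of the ball. Define $\tilde h(y)$ by projecting $y$ onto the ball, moving to the nearest net point, and rounding the value of $h$ there down to a multiple of $\eta$.

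Evaluating $\tilde h$ costs one query, and $|\tilde h-h|\le2\eta$. The family $\mathcal H$ of all possible $\tilde h$ satisfies
$$\log|\mathcal H|\le(3R/\eta)^m\log(3R/\eta)\le(3R/\eta)^{m+1}.\tag{8}$$

Call a $1$-Lipschitz function $h$ on the unit ball *$\nu$-sloped* if $h(0)=0$ and there is a unit vector $v$ such that $h(y+tv)-h(y)\ge\nu t$ whenever $t\ge0$ and both points lie in the ball.

**Lemma 5.2.** *Let $1\le k\le m$, $\nu\in(0,1)$ and $K\ge1$. There is a procedure* Descend *that, for every $\nu$-sloped $h$ on the unit ball of $\mathbb R^m$, returns a point of the ball with value at most $-\nu/16$, with probability at least $1-2^{-K}$. It uses $e^k(2mK/\nu)^{O(1)}$ function values and*
$$\frac m2\log\frac mk+O\big(m\log(2/\nu)+K\big)$$
*random bits.*

*Proof.* We first allow Gaussian samples. Set
$$\sigma=\frac{\nu}{64\sqrt m},\qquad\rho=\sigma\sqrt k\le\frac1{64},\qquad\eta=\frac{\nu\rho}{40},$$
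and quantize $h$ with $R=1$. We have $|h_\sigma-h|\le\nu/64$ and $p:=\Pr(\|\sigma z\|>1/2)\le\nu^2/1024$. So whenever $y$ and $y-\rho v$ lie in $B_{1/2}(0)$,
$$h_\sigma(y)-h_\sigma(y-\rho v)\ge\rho\big(\nu(1-p)-p\big)\ge\nu\rho/2.\tag{9}$$

Start at zero and take $S=\lfloor1/(2\rho)\rfloor$ steps. At the current point $y$, estimate $\tilde h_\sigma(y+u)$ for all $u$ in a fixed $\eta$-net of $B_\rho(0)$, and move to the point with the lowest estimate. One fresh batch of samples serves every $u$, because
$$\tilde h_\sigma(y+u)=\mathbb E\Big[\tilde h(y+\sigma z)\exp\Big(\frac{\langle u,z\rangle}\sigma-\frac{\|u\|^2}{2\sigma^2}\Big)\Big].$$
Since $|\tilde h|\le2$, the integrand has second moment at most $4e^k$. Use the median-of-means estimator with
$$O\big(e^k\eta^{-2}(m\ln(3/\eta)+\ln S+K)\big)$$
samples per step. Then all estimates in all steps have error at most $\eta$, except with probability $2^{-K-4}$.

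On this event, each estimate is within $3\eta$ of $h_\sigma$. By (9), each step lowers $h_\sigma$ by at least $\nu\rho/2-7\eta\ge\nu\rho/4$. Since $S\rho\ge3/8$, the final point has $h$-value at most $-3\nu/32+2\nu/64=-\nu/16$.

We now reduce the randomness, as in Newman (1991). The run depends only on $\tilde h$ and on the tape of Gaussian samples. Call a tape *bad for $\tilde h$* if some estimate has error greater than $\eta$. Let $Q=\lceil\log|\mathcal H|\rceil+1$, and let $M$ be the power of two in $[2^KQ,2^{K+1}Q)$. Among $M$ independent tapes, the probability that at least $Q$ are bad for a given $\tilde h$ is at most
$$\big(eM2^{-K-4}/Q\big)^Q\le2^{-Q}<1/|\mathcal H|.$$
So there is a fixed list of $M$ tapes in which, for every $\tilde h$, at most a $2^{-K}$ fraction are bad. Descend uses a uniformly chosen tape from this list. The bound on $\log M$ follows from (8) and $1/\eta=2560\,\nu^{-2}\sqrt{m/k}$. ∎

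**Choice of subspaces.** Put
$$\nu=\gamma\epsilon/2,\qquad j=\lfloor(1-\gamma)(1-\alpha)(d-1)\rfloor,\qquad m=d-j\le(\alpha+\gamma)d+2.$$
Given a nonzero $g\in\partial f(x)$, choose an orthonormal basis of $g^\perp$ by a fixed rule and order it cyclically. For $1\le i\le d-1$, let $E_i$ be the orthogonal complement in $\mathbb R^d$ of the $j$ consecutive basis vectors starting at position $i$. Identify $E_i$ isometrically with $\mathbb R^m$, and on its unit ball define
$$h_{x,i}(y)=\big(f(x+\delta y)-f(x)\big)/\delta .$$

**Lemma 5.3.** *If $x$ is not $(\delta,\epsilon)$-stationary, then some $h_{x,i}$ is $\nu$-sloped.*

*Proof.* There is a unit vector $w$ with $\langle g',w\rangle>\epsilon$ for all $g'\in\partial_\delta f(x)$. Since $\|g\|\le1$, the component of $w$ in $g^\perp$ has squared norm at most $1-\epsilon^2$. By averaging over $i$, some projection $v$ of $w$ onto $E_i$ satisfies
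$$\|w-v\|^2\le(1-\gamma)(1-\alpha)(1-\epsilon^2)=(1-\gamma)\epsilon^2.$$
Thus $\langle g',v\rangle\ge\epsilon(1-\sqrt{1-\gamma})\ge\nu$ throughout $\partial_\delta f(x)$. Since $0<\|v\|\le1$, the same holds for $v/\|v\|$. Lebourg's mean value theorem (Clarke, 1990, Theorem 2.3.7) completes the proof. ∎

**The algorithm.** Let $N=32\Delta/(\nu\delta)$. Fix a $(\nu\delta/32)$-net $\mathcal G$ of $B_{2\delta(N+1)}(0)$ that contains zero and has $\Gamma^{O(d)}$ points. Use Descend with $K=\log|\mathcal G|+2$, and with $\min\{k,m\}$ in place of $k$.

1. Draw one seed for Descend, and set $x=0$.
2. Query $f(x)$ and $g\in\partial f(x)$. If $g=0$, return $x$.
3. Run Descend on every $h_{x,i}$, always with the same seed. Map each result $y$ to $x+\delta y$ and round it to $\mathcal G$.
4. If a rounded point has value at most $f(x)-\nu\delta/32$, move there and go to step 2. Otherwise return $x$.

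There are at most $N$ moves, each of length at most $2\delta$. So every point to be rounded lies in the ball covered by $\mathcal G$. The bounds on queries and bits follow from Lemma 5.2.

Fix $f$. For each nonstationary $x\in\mathcal G$, Lemma 5.3 supplies a $\nu$-sloped function $h_{x,i}$ that does not depend on the seed. By a union bound, the seed succeeds on all these functions with probability at least $3/4$. On this event, step 3 lowers $f$ by at least $\nu\delta/16$ at every nonstationary point, and rounding loses at most half of the decrease. The algorithm can then stop only at a stationary point. ∎

### 5.5 Proof of Theorem 4.2

Again let $L=1$. We apply the method of Cutkosky et al. (2023), in the zeroth-order form of Kornowski and Shamir (2024), to a quantized function. Set
$$\sigma=\frac{\delta\epsilon}{8\sqrt d},\quad\eta=\frac{\epsilon\sigma}8,\quad K=\Big\lceil\frac{C\Delta}{\delta\epsilon}\Big\rceil,\quad M=\Big\lceil\frac{Cd}{\epsilon^2}\Big\rceil,\quad R=(K+2)\delta.$$
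Let $h=f-f(0)$ on $B_R(0)$. Extend and quantize it as in Section 5.4, and put $\phi=\tilde h_\sigma$. Then $\phi$ is smooth, $\phi(0)-\inf\phi\le2\Delta$, and
$$\|\nabla\phi-\nabla h_\sigma\|\le2\eta/\sigma=\epsilon/4.\tag{10}$$

The vector
$$\hat g=\frac{\tilde h(y+\sigma z)-\tilde h(y-\sigma z)}{2\sigma}\,z$$
is an unbiased estimate of $\nabla\phi(y)$. Its scalar factor is within $\epsilon/4$ of an odd $1$-Lipschitz function of $z$. By Gaussian concentration, that factor has a bounded fourth moment. The Cauchy–Schwarz inequality gives $\mathbb E\|\hat g\|^2\le G^2$ with $G=O(\sqrt d)$.

Put $D=\delta/(2M)$. Starting from $x_0=0$, run $K$ blocks of $M$ steps, resetting $u_t=0$ at the start of each block. In step $t$, set $x_t=x_{t-1}+u_t$, draw $y_t$ uniformly from the segment $[x_{t-1},x_t]$, and compute $\hat g_t$ at $y_t$. Let $u_{t+1}$ be the projection of $u_t-\frac D{G\sqrt M}\hat g_t$ onto $B_D(0)$. Output the starting point $x$ of a uniformly chosen block.

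We have $\mathbb E[\phi(x_t)-\phi(x_{t-1})]=\mathbb E\langle\hat g_t,u_t\rangle$. Within a block, the regret bound for online gradient descent gives
$$\mathbb E\sum_t\langle\hat g_t,u_t\rangle\le-D\,\mathbb E\Big\|\sum_t\hat g_t\Big\|+DG\sqrt M\le-D\,\mathbb E\Big\|\sum_t\nabla\phi(y_t)\Big\|+2DG\sqrt M.$$
Let $\bar g$ be the average of $\nabla\phi(y_t)$ over the chosen block. Summing over blocks,
$$\mathbb E\|\bar g\|\le\frac{4\Delta}{\delta K}+\frac{2G}{\sqrt M}\le\frac\epsilon{20}$$
for large $C$. Hence $\|\bar g\|\le\epsilon/2$ with probability at least $9/10$.

Each $y_t$ in the chosen block is within $\delta/2$ of $x$, and $B_\delta(x)$ lies in the interior of $B_R(0)$. Since $\Pr(\|\sigma z\|>\delta/2)\le\epsilon^2/16$, each $\nabla h_\sigma(y_t)$ is within $\epsilon/8$ of $\partial_\delta f(x)$. By (10), the event $\|\bar g\|\le\epsilon/2$ therefore implies that $x$ is $(\delta,\epsilon)$-stationary.

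This event depends only on $\tilde h$ and the random tape. By Hoeffding's inequality and a union bound, there is a list of $O(\log|\mathcal H|)$ tapes of which at least two thirds produce the event, for every $\tilde h$ arising from an admissible $f$. We have $R/\eta=\sqrt d\,\Gamma_0^{O(1)}$. By (8), choosing a tape from the list takes $\frac d2\log d+O(d\log\Gamma_0)$ bits. The number of queries is $2KM+1$. ∎

## 6 Conclusion

At fixed accuracy, we determined the tradeoff between random bits and queries for Goldstein stationarity, including its leading constant. Randomness plays two separate roles. A seed of $\Theta(d\log d)$ bits reduces the complexity from exponential to linear in $d$. Removing the remaining factor of $d$ requires continuous sampling.

Two qualifications apply. First, the hard functions have features at scales that depend on the algorithm. Some such dependence is unavoidable, since Jordan et al. (2023) give a deterministic method whose cost is logarithmic in the smoothness parameter. Second, our upper bounds concern oracle complexity. Their lists of tapes come from the probabilistic method, and we do not bound the computation.

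> **Open problem:** *Can a polynomial-time algorithm attain the threshold of $(\alpha+o(1))\frac d2\log_2d$ random bits?*

## Appendix A: Related Work

Kornowski (2026b) studies the optimal dependence of first-order complexity on $\delta$ and $\epsilon$. Xia and Yuan (2026) prove lower bounds for exact function values that are joint in the dimension and the accuracy. Within their parameter ranges, Theorem 3.1 transfers bounds of the latter kind to discrete algorithms with arbitrary local oracles. Our proofs use neither paper.

Random bits have been studied as a resource for estimating averages (Canetti et al., 1995) and for numerical integration (Heinrich et al., 2004). We know of no earlier bound for Goldstein stationarity beyond what follows from enumerating seeds.

Proposition 3.4 resembles an entropy power inequality in which the increment has an adversarial length and an adversarial angular error. Its use of denoising is in the spirit of Verdú and Guo (2006). Reweighting one Gaussian batch to model a smoothed function on a ball comes from Bubeck et al. (2019). The median-of-means estimator goes back to Nemirovski and Yudin (1983), and the variance bound for symmetric differences follows Shamir (2017).
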